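\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\obs{\mathrm{obs}}
\def\defeq{\stackrel{\mathrm{def}}{=}}
\def\eps{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\law}{law}

\title{Nearly Linear-Time Exact Confidence Intervals for Finite-Valued Outcomes in Experiments with Small Independent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known fast algorithms that invert randomization tests into exact confidence intervals for an average treatment effect require binary outcomes. We remove this requirement. Fix a finite outcome scale, a design made of independently randomized blocks of bounded size with rational assignment probabilities, a rational additive test statistic, and a rational level $\alpha$. We show that, for every data set with $n$ blocks, the equal-tailed interval can be computed exactly using $\polylog n$ randomization tests and $n\polylog n$ bit operations. The design need not be symmetric. The result covers ordinal outcomes, unequal allocation, multiple arms, small clusters, attrition, and Rosenbaum's sensitivity model. The proof confines the search to $\polylog n$ lines of potential-outcome tables, using a local limit expansion and Schur's theorem on Hermite polynomials. We also obtain $\polylog n$ tests under two-arm complete randomization with a fixed outcome scale and allocation ratio, when $\alpha\le 0.3$ and the observed difference in means is bounded away from its extreme values. The constants and the powers of $\log n$ depend on the fixed quantities and can be large.
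\end{abstract}

\section{Introduction}

Many randomized experiments record outcomes on a short discrete scale, such as a disability score, a letter grade, or a rating of one to five stars. Random assignment alone justifies an exact confidence interval for the average treatment effect in such an experiment. One tests every way of filling in the unobserved potential outcomes and keeps the effects that are not rejected \citep{RH15,Chiba15}.

The difficulty is the number of tests. For binary outcomes, a sequence of papers has reduced it, most recently to $O(\log n)$ for two symmetric designs \citep{Zhang26}. These reductions use monotonicity properties that fail with three outcome levels. The general alternative is enumeration, whose cost is a polynomial with degree growing in the number of levels, the number of arms, and the block size.

In this paper, we show that this growth is unnecessary. Fix a finite outcome scale, a design with independent blocks of bounded size, an additive statistic, and a level, all rational. Then the exact equal-tailed interval can be computed in nearly linear time.

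\subsection{Problem Setup and Background}

In the basic example there are $n$ units and two arms. Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)\in\{0,\ldots,K\}$, receives a random treatment $Z_i\in\{0,1\}$, and reveals $Y_i(Z_i)$. The average treatment effect (ATE) is $\tau=n^{-1}\sum_i(Y_i(1)-Y_i(0))$. When each unit is treated with probability $\lambda$, the usual test statistic is the Horvitz--Thompson (HT) estimator
\[
T=\frac1n\sum_{i=1}^n\left(\frac{Z_iY_i(1)}{\lambda}-\frac{(1-Z_i)Y_i(0)}{1-\lambda}\right).
\]

\subsubsection{Assignment Mechanism}

Our main results use only independence and finiteness. A \emph{block model} consists of a finite set $\Theta$ of \emph{types} and a finite set $\cO$ of \emph{records}. Each type $\theta$ has an integer \emph{effect} $e(\theta)$ and a distribution $P_\theta$ on $\cO$ with rational probabilities. Each record $o$ has an integer \emph{score} $s(o)$. An experiment has $n$ blocks with fixed unknown types $\theta_1,\ldots,\theta_n$, and it produces independent records $O_i\sim P_{\theta_i}$. The estimand and the test statistic are
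\[
\tau\defeq\frac1n\sum_{i=1}^n e(\theta_i),\qquad S\defeq\sum_{i=1}^n s(O_i).
\]
Rational effects and scores can be rescaled to integers. We do not assume that $S$ is unbiased or symmetric.

A type lists the potential outcomes of a block, and a record lists its assignment and observed outcomes. With a finite outcome scale and rational probabilities, the following are block models.
\begin{enumerate}
\item Bernoulli designs with any fixed number of arms and any rational contrast, including factorial effects. Each unit is a block. Assignment probabilities and scores may depend on a covariate with finitely many values.
\item Matched pairs, permuted blocks of bounded size, and independently assigned clusters of bounded size. Arbitrary interference within a block is allowed.
\item Any of these designs with attrition. The type also lists which outcomes would be missing under each assignment.
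\item Matched sets of bounded size under the sensitivity model of \citet{Rosenbaum02} with rational $\Gamma$. The type also lists a hidden covariate $x\in\{0,1\}$ for each unit. Allowing $x\in[0,1]$ does not change the interval below, because tail probabilities are linear-fractional, hence monotone, in each $\Gamma^{x}$.
\end{enumerate}
Complete randomization, which treats a uniformly random set of $m$ units, is not a block model. We handle it separately.

\subsection{Exact Confidence Intervals from Randomization Tests}
\label{sec:inversion}

A \emph{completion} is a list $\tilde\theta\in\Theta^n$ with $P_{\tilde\theta_i}(O_i^{\obs})>0$ for all $i$. It determines the one-sided $p$-values
\[
p_+(\tilde\theta)\defeq\Pr\nolimits_{\tilde\theta}(S\ge S^{\obs}),\qquad
p_-(\tilde\theta)\defeq\Pr\nolimits_{\tilde\theta}(S\le S^{\obs}).
\]
A \emph{randomization test} is the exact evaluation of one such number. The \emph{equal-tailed interval} is $\cI_\alpha\defeq[\tau_L,\tau_U]$, where
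\[
\tau_L\defeq\min\{\tau(\tilde\theta):p_+(\tilde\theta)\ge\alpha/2\},\qquad
\tau_U\defeq\max\{\tau(\tilde\theta):p_-(\tilde\theta)\ge\alpha/2\},
\]
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The true list of types is a completion, and each of its $p$-values is below $\alpha/2$ with probability at most $\alpha/2$. Hence $\cI_\alpha$ has coverage at least $1-\alpha$ for every $n$. The same definition and guarantee apply under complete randomization.

For the HT estimator under balanced Bernoulli, matched-pairs, or balanced complete randomization, the feasible values in $\cI_\alpha$ form exactly the confidence set studied by \citet{RH15}, \citet{ACL25}, and \citet{Zhang26}, extended to general $K$. To see this, note that $T$ is symmetric about $\tau$, so their two-sided $p$-value is $\min\{1,2p_+,2p_-\}$. At a given ATE $\tau_0$, one of $p_+,p_-$ is at least $1/2$ for all completions. Finally, raising an imputed $Y_i(1)$ or lowering an imputed $Y_i(0)$ by one raises the ATE by one grid step and never decreases $T$. So the largest $p_+$ at ATE $\tau_0$ is nondecreasing in $\tau_0$, and the largest $p_-$ is nonincreasing.

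For asymmetric designs, $\cI_\alpha$ can differ from the set based on $|T-\tau|$. Our results concern $\cI_\alpha$.

\subsubsection{Computational Challenge and Previous Works}

For binary outcomes under balanced complete randomization, the $O(n^4)$ tests of \citet{RH15} were reduced to $O(n^2)$ by \citet{LD16} and to $O(n\log n)$ by \citet{ACL25}. \citet{LSS25} treat stratified binary experiments, with bounds that are exponential in the number of strata.

Our starting point is \citet{Zhang26}, who uses $O(\log n)$ tests for binary outcomes under balanced Bernoulli and matched-pairs designs, and $O(n^2)$ tests under general Bernoulli designs. In the balanced Bernoulli case, the centered statistic is proportional to $\sum_i\pm w_i$, with independent fair signs and weights $w_i=Y_i(1)+Y_i(0)\in\{0,1,2\}$. Unimodality of this sum shows that one of two tables is least favorable. With larger weights, more dispersion need not give a heavier tail. For example, changing the weights from $(2,2,2,2)$ to $(3,2,2,1)$ raises the variance but lowers $\Pr(\sum_i\pm w_i\ge4)$ from $5/16$ to $4/16$.

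\citet{SDT26} prove that Fisher's test is valid for the null of zero ATE in three balanced binary settings. They show that it can fail for non-binary outcomes, and they ask for powerful and tractable randomization tests for bounded outcomes. Our results address the tractability part of that question for finite scales. Concentration inequalities give finite-sample intervals for bounded outcomes by bounding the randomization distribution \citep{SBF26,Freidling26}. \citet{FSMS17} optimize a normal approximation over binary tables by integer programming. We know of no earlier algorithm for the exact inversion whose exponent of $n$ is independent of the number of outcome levels.

\subsection{Our Results}

All implied constants, and the degree of each $\polylog$, may depend on the quantities declared fixed.

\begin{theorem}\label{thm:main}
Fix a block model and a rational $\alpha\in(0,1)$. For any observed data from $n\ge2$ blocks, $\cI_\alpha$ can be computed exactly using $O(\log^{|\Theta||\cO|+3}n)$ randomization tests. The total cost, including the tests, is $n\polylog n$ bit operations.
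\end{theorem}

The $p$-value is in general neither convex nor monotone in the counts of the types, but it has a simple local structure near the critical level. Consider a bounded change of the counts that involves only types occurring at least $C\log n$ times and that respects their lattice. Suppose the first cumulant of $S$ that changes is the $r$th. Then the sign of the change in the $p$-value is governed by that cumulant and by the Hermite polynomial $H_{r-1}$ at the normal critical value. By a theorem of Schur, at most one Hermite polynomial vanishes there. Thus any plane of such changes contains a direction that raises the $p$-value or leaves the law of $S$ unchanged. This confines the search to $\polylog n$ lines.

If the data are already tabulated and a small tolerance in the level is allowed, the running time becomes polylogarithmic. Coverage remains at least $1-\alpha$.

\begin{theorem}\label{thm:sublinear}
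Fix a block model and a rational $\alpha\in(0,1)$. Given the number of occurrences of each record and a tolerance $\delta\in(0,\alpha)$, one can compute an interval $\cI$ with $\cI_\alpha\subseteq\cI\subseteq\cI_{\alpha-\delta}$ in $\polylog(n/\delta)$ bit operations.
\end{theorem}

For unbiased statistics and large $n$, under two nondegeneracy conditions, a single completion decides each one-sided test of a candidate ATE. It is given by a lexicographic rule on cumulants (Theorem~\ref{thm:lex}). For the balanced Bernoulli design, this rule reduces to sorting. Given the total of the imputed outcomes in an arm, the \emph{sorted allocation} lists that arm's units by decreasing observed outcome and imputes $K,\ldots,K$, one remainder, and then $0,\ldots,0$. A candidate ATE $\tau_0$ fixes the difference between the two arms' imputed totals. The \emph{sorted completion} takes both totals as large as possible and uses the sorted allocation in each arm.

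\begin{theorem}\label{thm:sorted}
Fix $K$, $\eps>0$, and a rational $\alpha\in(0,1)$, and use the HT estimator under the balanced Bernoulli design. Suppose that in each arm two consecutive outcome levels are each observed at least $\eps n$ times. For $n\ge n_0(K,\eps,\alpha)$, a feasible $\tau_0$ lies in $\cI_\alpha$ if and only if its sorted completion has $\min\{p_+,p_-\}\ge\alpha/2$. The interval can then be computed using $O(\log n)$ randomization tests.
\end{theorem}

The method also applies to complete randomization, where $T$ is the difference in means and $|T^{\obs}|\le K$.

\begin{theorem}\label{thm:cre}
Fix $K$, $\eps>0$, a rational treated fraction $\lambda\in(0,1)$, and a rational $\alpha\in(0,0.3]$. Under complete randomization with $m=\lambda n$ and the statistic $T$, for any observed data with $|T^{\obs}|\le K-\eps$, the interval $\cI_\alpha$ can be computed exactly using $\polylog n$ randomization tests and $n\polylog n$ further bit operations.
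\end{theorem}

Some restriction on the outcome scale is needed.

\begin{proposition}\label{prop:hard}
If $K$ is part of the input and outcomes are written in binary, then computing $\cI_\alpha$ is NP-hard, even for the HT estimator under the balanced Bernoulli design with $\alpha=5/128$.
\end{proposition}

These are results about complexity. We have not optimized the constants or implemented the algorithms. For binary outcomes under balanced Bernoulli and matched-pairs designs, the test count of \citet{Zhang26} is better than that of Theorem~\ref{thm:main} and is uniform in $\alpha$.

Several of our ideas have precedents. Local changes to tables are used by \citet{LD16}, \citet{ACL25}, and \citet{Zhang26}, and perturbation arguments for extremal tails go back to \citet{Hoeffding56}. \citet{GKR00} approximate worst-case $p$-values by maximizing first the mean and then the variance. \citet{NKBM06} optimize Gaussian tails using the same two quantities. \citet{OR85} use Fourier estimates to determine the signs of differences of high convolutions.

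\paragraph{Roadmap.}
Section~\ref{sec:reduction} reduces the problem to a search over count vectors. Section~\ref{sec:main} solves this search and proves Theorems~\ref{thm:main} and~\ref{thm:sorted}. Section~\ref{sec:cre} treats complete randomization. Appendix~\ref{sec:appendix} contains the remaining proofs, including those of Theorem~\ref{thm:sublinear} and Proposition~\ref{prop:hard}.

\section{Binary Search and Count Vectors}
\label{sec:reduction}

Negating all scores and effects exchanges the two endpoints, so it suffices to compute $\tau_L$. Put $\beta\defeq\alpha/2<1/2$. Then $n\tau_L$ is the least integer $k$ such that some completion with total effect \emph{at most} $k$ has $p_+\ge\beta$. This property is monotone in $k$ by definition, and only $O(n)$ values of $k$ are relevant. Binary search therefore needs to decide it $O(\log n)$ times.

Let $N_o$ be the number of blocks with observed record $o$. For each pair $j=(o,\theta)$ with $P_\theta(o)>0$, let $v_j$ count the blocks with record $o$ that are given type $\theta$. With one nonnegative slack variable, the constraints are
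\[
\sum_\theta v_{o,\theta}=N_o\quad(o\in\cO),\qquad
\sum_{o,\theta}e(\theta)v_{o,\theta}+v_{\mathrm{slack}}=k .
\]
Let $\mu_{o,\theta}$ be the law of $s(O)$ under $P_\theta$, and let $\mu_{\mathrm{slack}}$ be the point mass at $0$. We obtain an instance of the following problem with $d\le|\Theta||\cO|+1$, after enlarging $n$ by a constant factor.

\paragraph{The acceptance problem.}
Fix an integer matrix $A$ with $d$ columns, finitely supported laws $\mu_1,\ldots,\mu_d$ on $\Z$ with rational probabilities, and a rational $\beta\in(0,1/2)$. The input consists of $n\ge2$, an integer $t$, and an integer vector $b$. Both $t$ and $b$ have magnitude $O(n)$, and every point of
\[
\cF\defeq\{v\in\Z_{\ge0}^d:Av=b\}
\]
has $\|v\|_1\le n$. Let $S_v$ be a sum of independent variables, $v_j$ of which have law $\mu_j$, and put $p(v)\defeq\Pr(S_v\ge t)$. Call $v$ \emph{accepted} if $p(v)\ge\beta$. The task is to decide whether $\cF$ contains an accepted vector.

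\section{Finding an Accepted Count Vector Using Polylogarithmically Many Randomization Tests}
\label{sec:main}

\subsection{Finite Differences of the $p$-Value}

For $u\in\mathbb{Q}^d$, let $\kappa_r(u)\defeq\sum_ju_j\kappa_r(\mu_j)$, where $\kappa_r(\mu_j)\in\mathbb{Q}$ is the $r$th cumulant of $\mu_j$. The \emph{order} of $u$ is the least $r\ge1$ with $\kappa_r(u)\ne0$, or $\infty$ if there is none. Finitely supported laws are determined by their cumulants. Hence $S_v$ and $S_{v+u}$ have the same law when $u$ has infinite order. Define
\[
\sigma^2(v)\defeq\kappa_2(v),\qquad z(v)\defeq\frac{t-\kappa_1(v)}{\sigma(v)},\qquad D_up(v)\defeq p(v+u)-p(v).
\]
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The monic Hermite polynomials are defined by $H_r\phi=(-1)^r\phi^{(r)}$. We write $g_r\defeq H_{r-1}\phi$.

Let $L\defeq\lceil C_0\log n\rceil$, where $C_0$ is a constant to be chosen. The \emph{large coordinates} of $v$ are $J(v)\defeq\{j:v_j\ge L\}$. For $J\subseteq[d]$, let $h_J$ be the greatest common divisor of all differences between two support points of the same law $\mu_j$, over $j\in J$. Thus $h_J=0$ exactly when all these laws are point masses. Fix $c_0>0$ not exceeding any positive variance of a law $\mu_j$. If $h_{J(v)}\ge1$, then $\sigma^2(v)\ge c_0L$.

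For $u\in\Z^d$ with positive and negative parts $u^+$ and $u^-$, define the signed measure $\nu_u\defeq\law(S_{u^+})-\law(S_{u^-})$.

\begin{lemma}\label{lem:diff}
Fix $u\in\Z^d$ of finite order $r$ and $k\in\{1,2\}$, and let $C_0$ be sufficiently large. Suppose that $v$ and $v+ku$ lie in $\Z^d_{\ge0}$, that $\|v\|_1\le n$, that $h\defeq h_{J(v)}\ge1$, and that $\nu_u$ is supported on $h\Z$. Then, with $\sigma=\sigma(v)$ and $z=z(v)$,
\[
D_u^kp(v)=\left(\frac{\kappa_r(u)}{r!\,\sigma^r}\right)^{k}\bigl(g_{kr}(z)+O(1/\sigma)\bigr).
\]
The implied constant does not depend on $v$, $t$, $n$, or $C_0$.
\end{lemma}

\begin{proof}
Put $q=kr$ and $\gamma=(\kappa_r(u)/r!)^k$, and let $\nu$ be the $k$-fold convolution of $\nu_u$. Write $S_{v-ku^-}=X+R$, where $X$ collects the summands with $j\in J(v)$. Then
\[
D_u^kp(v)=\E\,G(t-R),\qquad G(x)\defeq(\nu*\law(X))([x,\infty)).
\]
The sum $X$ has at least $L/2$ summands for each $j\in J(v)$, so its variance $\sigma_X^2$ is at least $c_0L/2$. The sum $R$ has at most $dL=O(\sigma_X^2)$ summands. Hence $\sigma_X=\Theta(\sigma)$.

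The variable $X$ takes values in one coset of $h\Z$. On this coset, $G(x)-G(x+h)$ is the mass of $\nu*\law(X)$ at $x$. Also, $G$ has finite support there, because $\nu$ has total mass zero. For $x$ in the coset, Fourier inversion gives
\begin{equation}\label{eq:inversion}
G(x)=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\frac{h\,\hat\nu(\xi)}{1-e^{-ih\xi}}\,\E e^{i\xi(X-x)}\,d\xi ,
\end{equation}
where $\hat\nu(\xi)=\sum_y\nu(\{y\})e^{i\xi y}$. Near zero,
\[
\hat\nu_u(\xi)=\E e^{i\xi S_{u^-}}\left(\exp\Bigl(\sum_{l\ge r}\kappa_l(u)\frac{(i\xi)^l}{l!}\Bigr)-1\right)
=\kappa_r(u)\frac{(i\xi)^r}{r!}+O(|\xi|^{r+1}).
\]
So the fraction in the integrand of \eqref{eq:inversion} is bounded and equals $\gamma(i\xi)^{q-1}+O(|\xi|^q)$.

Fix a small $\xi_0>0$. The product $\prod_{j\in J(v)}|\hat\mu_j(\xi)|$ equals $1$ only when $h\xi\in2\pi\Z$. There are finitely many sets $J$, so this product is at most a fixed $\rho<1$ on $\xi_0\le|\xi|\le\pi/h$. For large $C_0$, that range contributes $O(\rho^{L/2})=O(n^{-(q+1)/2})=O(\sigma^{-q-1})$.

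On $|\xi|\le\xi_0$, Taylor expansion of each $\log\hat\mu_j$ gives
\[
|\E e^{i\xi X}|\le e^{-\sigma_X^2\xi^2/4},\qquad
\bigl|\E e^{i\xi(X-\E X)}-e^{-\sigma_X^2\xi^2/2}\bigr|=O\bigl(\sigma_X^2|\xi|^3e^{-\sigma_X^2\xi^2/4}\bigr).
\]
We may therefore replace the integrand by $\gamma(i\xi)^{q-1}e^{-\sigma_X^2\xi^2/2-i\xi(x-\E X)}$ and integrate over $\mathbb{R}$, at a cost of $O(\sigma^{-q-1})$. This yields
\begin{equation}\label{eq:G}
G(x)=\gamma\,\sigma_X^{-q}\,g_q\!\left(\frac{x-\E X}{\sigma_X}\right)+O(\sigma^{-q-1}).
\end{equation}
The function $G$ is constant on $(x-h,x]$ for $x$ in the coset, and $g_q$ is Lipschitz. So \eqref{eq:G} holds for all real $x$.

It remains to average over $R$. The function $y\mapsto g_q((t-y-\E X)/\sigma_X)$ has third derivative $O(\sigma^{-3})$. Following Lindeberg, replace the $O(\sigma^2)$ summands of $R$ one at a time by normal variables with the same means and variances. This changes the expectation of that function by $O(1/\sigma)$ in total. Now $\sigma_X^{-q}g_q(x/\sigma_X)$ is $(-d/dx)^{q-1}$ applied to the $N(0,\sigma_X^2)$ density, so averaging over a normal variable adds the means and variances. The resulting mean and variance are those of $X+R$, which differ from $\kappa_1(v)$ and $\sigma^2$ by $O(1)$. Correcting them costs a further $O(\sigma^{-q-1})$.
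\end{proof}

Let $z_\beta\defeq\Phi^{-1}(1-\beta)>0$. Call a positive integer $r$ \emph{exceptional} if $g_r(z_\beta)=0$. For such $r$, Lemma~\ref{lem:diff} does not determine the sign of a first difference near the critical level.

\begin{lemma}\label{lem:schur}
At most one integer is exceptional.
\end{lemma}

\begin{proof}
\citet{Schur29,Schur31} proved that $H_l(x)$ is irreducible over $\mathbb{Q}$ for even $l\ge4$, and that $H_l(x)/x$ is irreducible for odd $l\ge3$. These monic polynomials are distinct. Indeed, only $H_{2l}$ and $H_{2l+1}/x$ have the same degree, and consecutive orthogonal polynomials have no common root. Hence no two of them share a root. They have no rational roots, so they share none with $H_2=x^2-1$. Finally, $H_0$ and $H_1$ have no positive root.
\end{proof}

\subsection{Reduction to Thin Cells}

A \emph{cell} is specified by a set $J\subseteq[d]$ and values $c_j\in\{0,\ldots,L-1\}$ for $j\notin J$. It consists of all $v\in\cF$ with $J(v)=J$ and $v_j=c_j$ for $j\notin J$. The $(L+1)^d$ cells partition $\cF$. Let
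\[
W_J\defeq\{u\in\mathbb{Q}^d:Au=0,\ u_j=0\text{ for }j\notin J\}.
\]
A cell is \emph{thin} if $\dim W_J\le1$. A thin cell lies on a line.

\begin{theorem}\label{thm:thin}
If $C_0$ is sufficiently large, then the following holds for every input. If $\cF$ contains an accepted vector, then some thin cell contains one.
\end{theorem}

We first choose finitely many \emph{moves}. Let $Q$ be a positive common multiple of all nonzero $h_J$.
\begin{itemize}
\item If $\dim W_J=1$, let $u_J$ be $Q$ times a generator of $W_J\cap\Z^d$.
\item If $\dim W_J\ge2$, choose nonzero $u_J,u_J'\in W_J\cap Q\Z^d$ such that $\kappa_1(u_J)=0$ and the order of $u'_J$ is not exceptional. By Lemma~\ref{lem:schur}, at most one rational linear equation enforces each requirement.
\end{itemize}
If $h_J\ge1$, then each $\mu_j$ with $j\in J$ is supported on a coset of $h_J\Z$. Since $h_J$ divides $Q$, the measure $\nu_u$ is supported on $h_J\Z$ for each move $u$ attached to $J$.

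Next choose rationals $0<z_-<z_\beta<z_+$ as follows. For every finite order $r$ of a move and $k\in\{1,2\}$, the function $g_{kr}$ has no zero on $[z_-,z_+]$ unless $kr$ is exceptional.

Finally, choose $C_0$. The summands are bounded, so the Berry--Esseen theorem gives $p(v)=\Phi(-z(v))+O(1/\sigma(v))$. For large $C_0$, every $v$ with $\sigma^2(v)\ge c_0L$ therefore satisfies
\begin{equation}\label{eq:window}
z(v)<z_-\implies p(v)>\beta,\qquad z(v)>z_+\implies p(v)<\beta.
\end{equation}
We also take $C_0$ so large that $L$ exceeds the absolute value of every entry of every move, and that Lemma~\ref{lem:diff} applies to all moves of finite order and their negatives. Lastly, we require its $O(1/\sigma)$ term to be smaller than $\min_{[z_-,z_+]}|g_{kr}|$ whenever $kr$ is not exceptional.

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let
\[
\cF'\defeq\{v\in\cF:\sigma^2(v)\ge c_0L,\ t-\kappa_1(v)<z_-\sigma(v)\}.
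\]
By \eqref{eq:window}, every point of $\cF'$ is accepted.

Suppose first that $\cF'\ne\emptyset$. Let $v$ be the lexicographically largest maximizer of $\sigma^2$ on $\cF'$, and let $J=J(v)$. If $\dim W_J\ge2$, then both $v\pm u_J$ lie in $\cF$ and have the same mean as $v$. Either one of them has larger variance, or both have the same variance and one is lexicographically larger. Since $z_->0$, that vector lies in $\cF'$, which contradicts the choice of $v$. So $v$ lies in a thin cell.

Now suppose that $\cF'=\emptyset$. Let $v$ be the lexicographically largest maximizer of $p$ on $\cF$. It is accepted. Let $J=J(v)$, and assume that $\dim W_J\ge2$. Neither $u_J$ nor $u'_J$ has infinite order, since otherwise adding or subtracting it would give a lexicographically larger maximizer.

If $h_J=0$, then $u_J$ involves only point masses and has $\kappa_1(u_J)=0$, so it has infinite order. Hence $h_J\ge1$ and $\sigma^2(v)\ge c_0L$. As $v$ is accepted and is not in $\cF'$, we have $z(v)\in[z_-,z_+]$. The order of $u'_J$ is finite and not exceptional. By Lemma~\ref{lem:diff}, the differences $p(v+u'_J)-p(v)$ and $p(v-u'_J)-p(v)$ are nonzero and have opposite signs. Both vectors $v\pm u'_J$ lie in $\cF$, so this contradicts the maximality of $p(v)$.
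\end{proof}

\subsection{Searching the Thin Cells}

\begin{lemma}\label{lem:pieces}
In $\polylog n$ bit operations, a thin cell can be partitioned into $O(1)$ arithmetic progressions, called \emph{pieces}, with at most $n+1$ points each. Each piece is known to have one of the following properties: all its points are accepted; none is accepted; $p$ is monotone along it; $p$ is convex along it; or $p$ is concave along it.
\end{lemma}

\begin{proof}
After we fix the coordinates outside $J$, the equation $Av=b$ is a linear Diophantine system with a fixed matrix. We solve it using the Hermite normal form of that matrix. If $W_J=\{0\}$, the cell has at most one point. Otherwise, the inequalities $v_j\ge L$ cut an interval out of the line of solutions. The cell is then a union of at most $Q$ progressions $v^{(k)}=v^{(0)}+ku_J$, $0\le k\le k_1$, with $k_1\le n$.

If $u_J$ has infinite order, then $p$ is constant along the progression. If $h_J=0$, each step shifts $S_v$ by the same constant, so $p$ is monotone.

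In the remaining case, let $r$ be the order of $u_J$. Both $\kappa_1(v^{(k)})$ and $\sigma^2(v^{(k)})$ are affine in $k$. So the position of $z(v^{(k)})$ relative to $z_-$ and $z_+$ is determined by the signs of rational polynomials in $k$ of degree at most two. Cut the progression into $O(1)$ pieces on which this position is constant. Equation~\eqref{eq:window} settles the pieces outside $[z_-,z_+]$.

Consider a piece inside $[z_-,z_+]$. If $r$ is not exceptional, Lemma~\ref{lem:diff} shows that the first difference of $p$ has constant sign. If $r$ is exceptional, then $2r$ is not, by Lemma~\ref{lem:schur}. The second difference then has the sign of $g_{2r}(z_\beta)$ throughout the piece.
\end{proof}

\begin{algorithm}[t]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{An instance $(n,t,b)$ of the acceptance problem.}
\KwOut{Whether $\cF$ contains an accepted vector.}
\For{each thin cell, and each of its pieces from Lemma~\ref{lem:pieces}}{
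Evaluate $p$ at both ends of the piece.\;
\textbf{if} the piece is concave \textbf{then} find a maximizer by binary search on the sign of the first difference, and evaluate $p$ there.\;
}
\Return ``yes'' if some evaluated value is at least $\beta$, and ``no'' otherwise.
\caption{\textsc{FindAccepted}}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} carries out the search. The cost of each test is given by the next lemma, which we prove by standard methods in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:eval}
For $\|v\|_1\le n$, the rational number $p(v)$ can be computed in $n\polylog n$ bit operations. It can be approximated within $\eta\in(0,1)$ in $\polylog(n/\eta)$ bit operations.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} is correct by Theorem~\ref{thm:thin} and Lemma~\ref{lem:pieces}. It examines $O(\log^dn)$ pieces and uses $O(\log n)$ tests on each. The binary search of Section~\ref{sec:reduction} calls it $O(\log n)$ times. The total is $O(\log^{d+2}n)$ tests, with $d\le|\Theta||\cO|+1$. Lemma~\ref{lem:eval} gives the running time.
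\end{proof}

\subsection{When One Randomization Test Suffices}

Suppose that $\kappa_1$ is constant on $\cF$. This holds when a multiple of $S$ is unbiased for $\tau$ and we fix the ATE, dropping the slack variable. Let $v^*\in\cF$ lexicographically maximize the sequence
\[
\bigl(H_1(z_\beta)\kappa_2(v),\ H_2(z_\beta)\kappa_3(v),\ H_3(z_\beta)\kappa_4(v),\ \ldots\bigr).
\]
For a $95\%$ interval, $v^*$ maximizes the variance, then $\kappa_3$, then $\kappa_4$, and then minimizes $\kappa_5$. For a $90\%$ interval it minimizes $\kappa_4$ instead, since $z_\beta<\sqrt3$.

\begin{theorem}\label{thm:lex}
Fix $\eps>0$, and suppose that $\kappa_1$ is constant on $\cF\neq\emptyset$. Assume the following.
\begin{enumerate}
\item[(a)] Every $v\in\cF$ with $\sigma^2(v)\ge\sigma^2(v^*)-\eps n$ has $h_{\{j:v_j\ge\eps n\}}=1$.
\item[(b)] Either no integer vector in the kernel of $A$ has exceptional order, or $S_v$ has the same law for all maximizers $v$ of $\sigma^2$ on $\cF$.
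\end{enumerate}
If $n$ is sufficiently large in terms of the fixed quantities, then $\cF$ contains an accepted vector if and only if $v^*$ is accepted.
\end{theorem}

\begin{proof}
Suppose that $v^*$ is rejected but some vector is accepted. Among the maximizers of $p$, choose $v$ nearest to $v^*$ in $\ell_1$ distance. Put $\Delta=t-\kappa_1(v)$.

By (a), $\sigma^2(v^*)=\Omega(n)$. The normal approximation gives $z(v^*)\ge z_\beta-o(1)$, so $\Delta=\Omega(\sqrt n)$. Chebyshev's inequality gives $\sigma^2(v)\ge\beta\Delta^2=\Omega(n)$, and then the normal approximation gives $z(v)\le z_\beta+o(1)$. As $v^*$ maximizes the variance,
\begin{equation}\label{eq:squeeze}
z_\beta-o(1)\le z(v^*)\le z(v)\le z_\beta+o(1).
\end{equation}
Hence $\sigma^2(v)=\sigma^2(v^*)-o(n)$, and (a) implies $h_{J(v)}=1$.

By \citet{Graver75}, there is a finite set $\mathcal G$ of nonzero integer vectors in $\ker A$ with the following property. For each nonzero integer $x\in\ker A$, some $u\in\mathcal G$ has every $u_j$ between $0$ and $x_j$. Take $C_0$ large enough for Lemma~\ref{lem:diff} to apply to all members of $\mathcal G$ of finite order, and take $x=v^*-v$. Then $v+u$ and $v^*-u$ both lie in $\cF$.

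If $u$ has infinite order, then $v+u$ is a maximizer nearer to $v^*$, which is impossible. So $u$ has finite order $r\ge2$. By (b), $r$ is not exceptional. In the second alternative of (b) we even have $r=2$, because $\kappa_2(u)=0$ would make $v^*-u$ a variance maximizer with a different law. Comparing $v^*$ with $v^*-u$ now gives $H_{r-1}(z_\beta)\kappa_r(u)>0$. By \eqref{eq:squeeze} and Lemma~\ref{lem:diff}, $p(v+u)>p(v)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sort}
Let $y_i$ be the observed outcomes in an arm, and let $a,a'>0$. Among imputations $x_i\in\{0,\ldots,K\}$ with a given total, the sorted allocation maximizes $\sum_i(ay_i+a'x_i)^2$. All maximizers have the same multiset of pairs $(y_i,x_i)$.
\end{lemma}

\begin{proof}
The sorted allocation maximizes both $\sum_ix_i^2$ and $\sum_ix_iy_i$, so every maximizer does too. Maximizing the first sum forces all but at most one $x_i$ into $\{0,K\}$, which determines the multiset of the $x_i$. Maximizing the second forces $x_i\ge x_l$ whenever $y_i>y_l$.
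\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sorted}]
Take $S=nT/2$, and let $\cF$ consist of the count vectors with ATE $\tau_0$. Unit $i$ contributes $Y_i(1)$ or $-Y_i(0)$ with equal probability. These values differ by $w_i=Y_i(1)+Y_i(0)$, so $\kappa_1=n\tau_0/2$ and $\sigma^2=\frac14\sum_iw_i^2$.

Raising one imputed outcome in each arm by one preserves $\tau_0$ and raises $\sigma^2$ by at least $1/2$. Together with Lemma~\ref{lem:sort}, this shows that the sorted completion gives the unique count vector of maximum variance. So it is $v^*$, and (b) holds.

Suppose that $\sigma^2(v)\ge\sigma^2(v^*)-\eps n/3$. By the same raising argument, in some arm at most $2\eps n/3$ units have an imputed outcome below $K$. Let $y$ and $y+1$ be the two frequent levels in that arm. At each of these levels, at least $\eps n/3$ units have imputed outcome $K$. Their weights $y+K$ and $y+K+1$ are coprime, so (a) holds with $\eps/3$ in place of $\eps$.

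Apply Theorem~\ref{thm:lex} to $S$ and to $-S$. The monotonicity in Section~\ref{sec:inversion} then gives the stated criterion and allows a binary search for each endpoint.
\end{proof}

\section{Fast Exact Confidence Interval Construction for Complete Randomization}
\label{sec:cre}

In this section we prove Theorem~\ref{thm:cre}. We may assume that $n$ is large, since bounded $n$ can be handled by enumeration.

\subsection{Setup and Notation}

Write $\lambda=a_1/(a_0+a_1)$ with $a_0,a_1$ coprime positive integers, and put
\[
w_i\defeq a_0Y_i(1)+a_1Y_i(0),\qquad
S\defeq\frac{a_0a_1}{a_0+a_1}\,nT=\sum_{i=1}^n\bigl(Z_iw_i-a_1Y_i(0)\bigr).
\]
Replacing each outcome $Y$ by $K-Y$ exchanges the two endpoints. As in Section~\ref{sec:inversion}, the largest $p_+$ is nondecreasing in the ATE. So it suffices to decide, for $O(\log n)$ feasible values $\tau_0$, whether some completion with ATE $\tau_0$ has $p\defeq\Pr(S\ge t)\ge\beta$, where $t=S^{\obs}$.

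A \emph{class} is a pair (observed arm, observed outcome). A coordinate $j$ specifies a class and an imputed outcome, and it has a weight $w_j$. The equations $Av=b$ fix the class sizes and the ATE. We define $\cF$, $J(v)$, $W_J$, and cells as before. The number $\Delta\defeq t-\E S$ is constant on $\cF$, and the law of $S-\E S$ depends only on the multiset of weights.

Let $c_r$, $r\ge2$, be the cumulants of a Bernoulli$(\lambda)$ variable, so that $c_2=\lambda(1-\lambda)$ and $c_3=c_2(1-2\lambda)$. With $\bar w=n^{-1}\sum_jv_jw_j$, define
\[
\sigma^2\defeq c_2\sum_jv_j(w_j-\bar w)^2,\qquad\omega^2\defeq c_2n,\qquad z\defeq\Delta/\sigma,\qquad P_r(u)\defeq\sum_ju_j(w_j-\bar w)^r.
\]
The variance of $S$ is $\sigma^2n/(n-1)$. The weights are bounded and $\lambda$ is fixed. So the central limit theorem of \citet{Hajek60} gives $p(v)=\Phi(-z)+o(1)$, uniformly over $\sigma^2\ge cn$ for any fixed $c>0$.

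Let $Q=((a_0+a_1)K)!$. Call $u\in Q\Z^d$ \emph{admissible at $v$} if $v+u\in\cF$ and every coordinate in the support of $u$ has the same weight as some coordinate in $J(v)$. The next lemma is a bivariate version of Lemma~\ref{lem:diff}. We prove it in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:crediff}
Fix $u$ and $c>0$, and fix $C_0$ sufficiently large. Uniformly over inputs and over $v\in\cF$ such that $\sigma^2\ge cn$ and $u$ is admissible at $v$,
\begin{align}
D_up(v)&=\frac{c_2P_2(u)}{2\sigma^2}\,g_2(z)+o(n^{-1}),\label{eq:cre2}\\
D_up(v)&=\frac{c_3P_3(u)}{6\sigma^3}\,g_3(z)+o(n^{-3/2})\quad\text{if }P_1(u)=P_2(u)=0,\label{eq:cre3}\\
D_u^2p(v)&=c_2^2\left(\frac{P_2(u)^2g_4(z)}{4\sigma^4}-\frac{P_1(u)^2g_2(z)}{\sigma^2\omega^2}\right)+o(n^{-2})\quad\text{if }v+2u\in\cF.\label{eq:cre4}
\end{align}
\end{lemma}

We apply the lemma to finitely many vectors $u$, so one value of $C_0$ serves for all of them.

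\subsection{Reduction to a Critical Window}

If $|\Delta|$ exceeds a large constant times $\sqrt n$, then Chebyshev's inequality shows that all vectors are accepted or all are rejected, according to the sign of $\Delta$. So assume that $\tau_0=T^{\obs}+O(n^{-1/2})$.

Let $U_1\in[0,Km]$ and $U_0\in[0,K(n-m)]$ be the imputed totals in the treated and control arms. Let $\bar y_1,\bar y_0$ be the observed means. The ATE fixes
\[
U_0-U_1=B,\qquad\text{where } B=(n-m)\bar y_1-m\bar y_0+O(\sqrt n).
\]
Both $K(n-m)-B$ and $Km+B$ are at least $\min\{m,n-m\}(K-|T^{\obs}|)-O(\sqrt n)=\Omega(n)$. Hence the feasible values of $U_1$ form an interval of length $\Omega(n)$. At its midpoint, the sorted allocation imputes $K$ to $\Omega(n)$ treated units and $0$ to $\Omega(n)$ others. The weights in the first group exceed those in the second by at least $a_1K$. Thus $\max_\cF\sigma^2=\Omega(n)$.

The value of $U_1$ determines $\bar w$. By Lemma~\ref{lem:sort}, we can find a variance maximizer $v^*$ by scanning the $O(n)$ values of $U_1$, with $O(1)$ arithmetic operations on counts for each. We test $v^*$ and stop if it is accepted.

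Otherwise, the argument for \eqref{eq:squeeze} shows that $\Delta=\Omega(\sqrt n)$ and that every accepted vector has $z=z_\beta+o(1)$. Since $\beta\le0.15$, we have $z_\beta>1$. Fix rationals $1<z_-<z_\beta<z_+$. All accepted vectors lie in the \emph{window}
\[
\mathcal W\defeq\{v\in\cF:z_-\le z\le z_+\}.
\]
On $\mathcal W$ we have $\sigma^2=\Theta(n)$. There, $g_2(z)=z\phi(z)$ and $g_3(z)=(z^2-1)\phi(z)$ are bounded below by a positive constant.

\subsection{Searching the Window}

A \emph{split} of $J$ is a pair of distinct coordinates in $J$ from the same class.

\begin{lemma}\label{lem:split}
Let $v$ be the lexicographically largest maximizer of $p$ on $\cF$. If $v\in\mathcal W$ and $n$ is large, then $J(v)$ has at most one split in each arm.
\end{lemma}

\begin{proof}
Suppose that one arm has two splits, with weights $x_1<x_2$ and $x_1'<x_2'$. Let $f$ and $f'$ be the vectors that move one unit from the lower to the upper coordinate of the respective split. Put
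\[
u=Q\bigl((x_2'-x_1')f-(x_2-x_1)f'\bigr)\ne0 .
\]
This vector preserves the class sizes and the total weight of the arm. It therefore preserves the imputed total and the ATE. So both $\pm u$ are admissible, and $P_0(u)=P_1(u)=0$.

If $(x_1,x_2)=(x_1',x_2')$, then $\pm u$ preserve the multiset of weights. Thus $p(v\pm u)=p(v)$, which contradicts the choice of $v$.

Otherwise, $u$ induces a nonzero signed measure on at most four weights. By the Vandermonde determinant, $P_2(u)$ and $P_3(u)$ are not both zero. The first nonzero one is an integer that does not depend on $\bar w$. If $P_2(u)\ne0$, then \eqref{eq:cre2} shows that one of $\pm u$ increases $p$. If $P_2(u)=0$ and $\lambda\ne1/2$, then \eqref{eq:cre3} shows the same.

In the remaining case, $a_0=a_1=1$ and
\[
0=P_2(u)=Q(x_2-x_1)(x_2'-x_1')(x_1+x_2-x_1'-x_2').
\]
So the two pairs are strictly nested, say $x_1'<x_1<x_2<x_2'$. The weights available to any class are $K+1$ consecutive integers, and $x_2'-x_1'\le K$. Hence the class of the inner pair can also realize $x_1'$ or $x_2'$. This class therefore has three coordinates whose weights $y_1<y_2<y_3$ all occur in $J(v)$, and the middle coordinate is itself large. Move $Q(y_3-y_2)$ units from $y_2$ to $y_1$, and $Q(y_2-y_1)$ units from $y_2$ to $y_3$. This change is admissible and has $P_1=0$ and $P_2>0$. By \eqref{eq:cre2} it increases $p$, a contradiction.
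\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cre}]
By Lemma~\ref{lem:split}, it suffices to maximize $p$ over the intersection of $\mathcal W$ with each cell that has at most one split per arm. Moving units across a single split changes the ATE. So such a cell has at most one point unless it has a split in both arms.

In that case $\dim W_J=1$, and the cell is a union of at most $Q$ progressions $v^{(0)}+ku$, where $u$ is $Q$ times a generator of $W_J\cap\Z^d$. The step $u$ changes $U_0$ and $U_1$ by the same nonzero amount, so $P_1(u)$ is a nonzero integer. Along a progression, $P_2(u)$ is affine in $k$ and $\sigma^2$ is quadratic in $k$.

Fix a small rational $\delta_0>0$. The part of a progression in $\mathcal W$ splits into $O(1)$ intervals on each of which $P_2(u)>\delta_0$, or $P_2(u)<-\delta_0$, or $|P_2(u)|\le\delta_0$. In the first two cases, $p$ is monotone by \eqref{eq:cre2}. In the third, the negative term in \eqref{eq:cre4} dominates when $\delta_0$ is small enough, so $p$ is concave. Each interval thus needs $O(\log n)$ tests. There are $\polylog n$ cells and $O(\log n)$ values of $\tau_0$, which proves the theorem.
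\end{proof}

\appendix

\section{Missing Proofs}
\label{sec:appendix}

\subsection{Missing Proofs for Block Models}

The exact method below is binary splitting \citep{CC88}. The approximate method uses the sparsity of the Fourier transform of a sum of bounded integer variables, as in \citet{DKS16}.

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
\emph{Exact evaluation.}
Shift each $\mu_j$ so that its least support point is $0$, and shift $t$ accordingly. Let $f_j$ be the generating polynomial of $\mu_j$, so that $f_j(0)\ne0$. The coefficient $F_k$ of $x^k$ in $F(x)=(1-x)^{-1}\prod_jf_j(x)^{v_j}$ is $\Pr(S_v\le k)$. Logarithmic differentiation gives $BF'=CF$, where
\[
B=(1-x)\prod_jf_j,\qquad C=\prod_jf_j+(1-x)\sum_jv_jf_j'\prod_{l\ne j}f_l .
\]
These polynomials have bounded degree, and $B(0)\ne0$. Comparing coefficients expresses $(k+1)B(0)F_{k+1}$ as a linear combination of a bounded number of preceding terms. For $k=O(n)$, the multipliers have $O(\log n)$ bits.

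Thus $p(v)=1-F_{t-1}$ is obtained from $F_0=\prod_jf_j(0)^{v_j}$ through a product of $O(n)$ matrices of fixed size with $O(\log n)$-bit rational entries. Clear denominators and form the product along a balanced binary tree. With fast integer multiplication, this takes $n\polylog n$ bit operations.

\emph{Approximation.}
Let $n'$ be the number of nonconstant summands. We may assume that $n'\ge1$. Put $\ell=\log(6n/\eta)$. By Hoeffding's inequality, $S_v$ lies in a known interval of $M=O(\sqrt{n'\ell})$ integers, except with probability $\eta/3$. Let $I$ be the part of this interval in $[t,\infty)$. Then $p(v)$ is within $\eta/3$ of
\[
\Pr(S_v\in I+M\Z)=\frac1M\sum_{k=0}^{M-1}\prod_j\hat\mu_j(\xi_k)^{v_j}\sum_{x\in I}e^{-i\xi_kx},\qquad\xi_k=\frac{2\pi k}{M}.
\]
Some nonconstant law $\mu_j$ has $v_j\ge n'/d$. If $a>0$ is the difference of two of its support points, then $|\hat\mu_j(\xi)|\le\exp(-c\operatorname{dist}(a\xi,2\pi\Z)^2)$ for a fixed $c>0$. So the $k$th term has modulus at most $\eta/(3M)$ unless $\xi_k$ is within $O(\sqrt{\ell/n'})$ of a multiple of $2\pi/a$.

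This leaves $O(1+M\sqrt{\ell/n'})=O(\ell)$ explicit values of $k$. For each, the inner sum is geometric and the powers are found by repeated squaring. Working with $O(\ell)$ bits keeps the total rounding error below $\eta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sublinear}]
Run Algorithm~\ref{alg:main} with every value of $p$ approximated within $\eta=\delta/(12n)$. Answer ``yes'' if some computed value is at least $\beta-\delta/4$. Such an answer implies that some $v\in\cF$ has $p(v)\ge\beta-\delta/2$.

On a concave piece, binary search ends at a point where the computed left difference is nonnegative and the computed right difference is negative, whenever these differences exist. By concavity, all true differences to its left are at least $-2\eta$, and all those to its right are at most $2\eta$. Its $p$-value is therefore within $2\eta n$ of the maximum on the piece. It follows that if $\cF$ contains an accepted vector, then some computed value is at least $\beta-3\eta n=\beta-\delta/4$, and the answer is ``yes.''

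Now run the binary search of Section~\ref{sec:reduction}. If the answer at the largest total effect is ``no,'' then $\cI_\alpha$ is empty, and we return the empty interval. Otherwise, the search finds $k$ with answer ``yes'' at $k$ and ``no'' at $k-1$. This does not require the answers to be monotone. The first answer shows that the ATE corresponding to $k$ is at least the lower endpoint of $\cI_{\alpha-\delta}$. The second shows that it is at most the lower endpoint of $\cI_\alpha$. The upper endpoint is symmetric. Lemmas~\ref{lem:pieces} and~\ref{lem:eval} give the running time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from \textsc{Partition}. Let $y_1,\ldots,y_l$ be positive integers with sum $2B$. We may assume that each is at most $B$. Put $K=B+1$. The data consist of eight treated units with outcome $0$, and $l$ control units with outcomes $y_1,\ldots,y_l$. Exactly one completion attains the smallest feasible ATE. It has $(Y(1),Y(0))=(0,K)$ for the treated units and $(0,y_i)$ for the controls.

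Take $S=nT/2$. Suppose that a new assignment moves $j$ of the eight units to control and moves a set $I$ of controls to treatment. Then $S-S^{\obs}=\sum_{i\in I}y_i-jK$. This is nonnegative if $j=0$ and negative if $j\ge2$. If $j=1$, it is nonnegative exactly when $\sum_{i\in I}y_i>B$. Let $x$ be the probability that a uniformly random subset has sum $B$. By symmetry,
\[
p_+=\frac1{256}+\frac8{256}\cdot\frac{1-x}2=\frac{5-4x}{256}.
\]
Since $\alpha/2=5/256$, the endpoint $\tau_L$ equals the smallest feasible ATE if and only if there is no partition.
\end{proof}

\subsection{Missing Proof in Section~\ref{sec:cre}}

\begin{proof}[Proof of Lemma~\ref{lem:crediff}]
Draw the $Z_i$ independently with $\Pr(Z_i=1)=\lambda$, and let $M=\sum_iZ_i$. Then
\[
p(v)=\frac{\Pr(S\ge t,\ M=m)}{\Pr(M=m)},\qquad\Pr(M=m)=(1+o(1))\frac{\phi(0)}{\omega}.
\]
The denominator does not depend on $v$, and $\E S$ is the same as under complete randomization.

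Let $\mu_j$ be the law on $\Z^2$ of $(Zw_j-a_1Y_j(0),Z)$, the contribution of one unit with coordinate $j$. Define $\nu_u$, $\nu$, $X$, and $R$ as in Lemma~\ref{lem:diff}, with $k=1$ for \eqref{eq:cre2} and \eqref{eq:cre3}, and $k=2$ for \eqref{eq:cre4}. The $k$th difference of the numerator is $\E\,G((t,m)-R)$, where
\[
G(x,y)\defeq(\nu*\law(X))([x,\infty)\times\{y\}).
\]

\emph{The lattice.}
Since $\sigma^2\ge cn$, the large coordinates have at least two distinct weights. Let $w$ be one of them, and let $h$ be the greatest common divisor of their differences. The vectors $(w_j,1)$, $j\in J(v)$, generate the lattice $\Lambda$ with basis $(h,0),(w,1)$. The variable $X$ lies in a coset of $\Lambda$. Because $u$ is admissible and $h$ divides $Q$, the measure $\nu$ is supported on $\Lambda$.

Since $\sum_ju_j=0$, the measure $\nu$ has mass zero on every horizontal line. Hence $G$ has finite support on the coset. Moreover, $\Gamma(\xi,\eta)\defeq h\hat\nu(\xi,\eta)/(1-e^{-ih\xi})$ is a trigonometric polynomial from a finite list. Let $\Lambda^*$ be the dual lattice. On the coset,
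\[
G(x,y)=\frac1{4\pi^2}\int_{\mathbb{R}^2/2\pi\Lambda^*}\Gamma(\xi,\eta)\,\E e^{i(\xi,\eta)\cdot(X-(x,y))}\,d\xi\,d\eta .
\]
On this torus, $\prod_{j\in J(v)}|\hat\mu_j|$ equals $1$ only at the origin. So the complement of a small fixed neighborhood of the origin contributes $O(\rho^{L/2})$ for a fixed $\rho<1$. This is $O(n^{-3})$ for large $C_0$.

\emph{The expansion at the origin.}
Change coordinates from $(S,M)$ to $(S-\bar wM,M)$. This map has determinant one and leaves the first Fourier variable unchanged. In the new coordinates,
\[
\sum_ju_j\log\hat\mu_j(\xi,\eta)=\sum_{r\ge2}\frac{c_r}{r!}\sum_ju_j\bigl(i\xi(w_j-\bar w)+i\eta\bigr)^r .
\]
There is no linear term, because $u$ preserves the number of units and the ATE. The series vanishes when $\xi=0$. With $\varrho=|(\xi,\eta)|$, it follows that
\[
\hat\nu=\Psi(i\xi,i\eta)+O(|\xi|\varrho^q),\qquad\Gamma=\frac{\Psi(i\xi,i\eta)}{i\xi}+O(\varrho^q).
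\]
Here $q=2,3,4$ in the three cases of the lemma. Writing $P_r=P_r(u)$, the form $\Psi(x,y)$ is, respectively,
\[
\frac{c_2}2(P_2x^2+2P_1xy),\qquad\frac{c_3}6P_3x^3,\qquad\frac{c_2^2}4(P_2x^2+2P_1xy)^2 .
\]

\emph{The Gaussian integral.}
Only $O(L)$ units are omitted from $X$. In the new coordinates, its covariance matrix is therefore $\operatorname{diag}(\sigma^2,\omega^2)+O(L)$, with both eigenvalues $\Theta(n)$. On a small enough neighborhood, and for a fixed $c'>0$, the characteristic function of $X-\E X$ has modulus at most $e^{-c'n\varrho^2}$. It differs from $e^{-(\sigma^2\xi^2+\omega^2\eta^2)/2}$ by $O((L\varrho^2+n\varrho^3)e^{-c'n\varrho^2})$.

Round the first coordinate of $(t,m)-R$ up to the coset, which does not change $G$. In the new coordinates, the resulting point is $\E X+(\Delta,0)+O(L)$ for every value of $R$. Hence the $k$th difference of the numerator equals
\[
\frac1{4\pi^2}\int_{\mathbb{R}^2}\frac{\Psi(i\xi,i\eta)}{i\xi}\,e^{-(\sigma^2\xi^2+\omega^2\eta^2)/2-i\xi\Delta}\,d\xi\,d\eta+O\bigl(Ln^{-(q+2)/2}\bigr).
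\]
A monomial $x^ay^l$ of $\Psi$ contributes $\sigma^{-a}g_a(z)\,\omega^{-l-1}H_l(0)\phi(0)$ to the main term. Divide by $\Pr(M=m)$, after which the error is $o(n^{-q/2})$. Substituting $H_0(0)=1$, $H_1(0)=0$, and $H_2(0)=-1$ gives \eqref{eq:cre2}--\eqref{eq:cre4}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronow et~al.(2025)]{ACL25}
P.~M. Aronow, H.~Chang, and P.~Lopatto. Fast computation of exact confidence intervals for randomized experiments with binary outcomes. \emph{Journal of Econometrics}, 251:106056, 2025.

\bibitem[Chiba(2015)]{Chiba15}
Y.~Chiba. Exact tests for the weak causal null hypothesis on a binary outcome in randomized trials. \emph{Journal of Biometrics \& Biostatistics}, 6(3), 2015.

\bibitem[Chudnovsky and Chudnovsky(1988)]{CC88}
D.~V. Chudnovsky and G.~V. Chudnovsky. Approximations and complex multiplication according to Ramanujan. In \emph{Ramanujan Revisited}. Academic Press, 1988.

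\bibitem[Diakonikolas et~al.(2016)]{DKS16}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Fogarty et~al.(2017)]{FSMS17}
C.~B. Fogarty, P.~Shi, M.~E. Mikkelsen, and D.~S. Small. Randomization inference and sensitivity analysis for composite null hypotheses with binary outcomes in matched observational studies. \emph{Journal of the American Statistical Association}, 112:321--331, 2017.

\bibitem[Freidling(2026)]{Freidling26}
T.~Freidling. Randomization inference with concentration inequalities. arXiv:2609.18586, 2026.

\bibitem[Gastwirth et~al.(2000)]{GKR00}
J.~L. Gastwirth, A.~M. Krieger, and P.~R. Rosenbaum. Asymptotic separability in sensitivity analysis. \emph{Journal of the Royal Statistical Society, Series B}, 62:545--555, 2000.

\bibitem[Graver(1975)]{Graver75}
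J.~E. Graver. On the foundations of linear and integer linear programming I. \emph{Mathematical Programming}, 9:207--226, 1975.

\bibitem[H\'ajek(1960)]{Hajek60}
J.~H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374, 1960.

\bibitem[Hoeffding(1956)]{Hoeffding56}
W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem[Li et~al.(2025)]{LSS25}
J.~Li, J.~Spertus, and P.~B. Stark. Exact and conservative inference for the average treatment effect in stratified experiments with binary outcomes. arXiv:2508.03834, 2025.

\bibitem[Li and Ding(2016)]{LD16}
X.~Li and P.~Ding. Exact confidence intervals for the average causal effect on a binary outcome. \emph{Statistics in Medicine}, 35:957--960, 2016.

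\bibitem[Nikolova et~al.(2006)]{NKBM06}
E.~Nikolova, J.~A. Kelner, M.~Brand, and M.~Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In \emph{European Symposium on Algorithms}, 2006.

\bibitem[Odlyzko and Richmond(1985)]{OR85}
A.~M. Odlyzko and L.~B. Richmond. On the unimodality of high convolutions of discrete distributions. \emph{Annals of Probability}, 13:299--306, 1985.

\bibitem[Rigdon and Hudgens(2015)]{RH15}
J.~Rigdon and M.~G. Hudgens. Randomization inference for treatment effects on a binary outcome. \emph{Statistics in Medicine}, 34:924--935, 2015.

\bibitem[Rosenbaum(2002)]{Rosenbaum02}
P.~R. Rosenbaum. \emph{Observational Studies}. Springer, second edition, 2002.

\bibitem[Sandoval et~al.(2026)]{SBF26}
R.~J. Sandoval, S.~Balakrishnan, A.~Feller, M.~I. Jordan, and I.~Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744, 2026.

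\bibitem[Schur(1929)]{Schur29}
I.~Schur. Einige S\"atze \"uber Primzahlen mit Anwendungen auf Irreduzibilit\"atsfragen II. \emph{Sitzungsberichte der Preussischen Akademie der Wissenschaften, Physikalisch-Mathematische Klasse}, 370--391, 1929.

\bibitem[Schur(1931)]{Schur31}
I.~Schur. Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. \emph{Journal f\"ur die reine und angewandte Mathematik}, 165:52--58, 1931.

\bibitem[Sudijono et~al.(2026)]{SDT26}
T.~Sudijono, E.~Dobriban, and E.~Tchetgen Tchetgen. On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821, 2026.

\bibitem[Zhang(2026)]{Zhang26}
P.~Zhang. Fast algorithms for exact confidence intervals in randomized experiments with binary outcomes. arXiv:2602.20498, 2026.

\end{thebibliography}

\end{document}
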